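\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\lift}{\mathsf{lift}}
\newcommand{\push}{\mathsf{push}}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Separation Principle for Gain-Scheduled Marginal Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-strict linear matrix inequalities have been proposed for designing controllers and observers that render switched and polytopic systems marginally stable. Such conditions are only sufficient. In this note, we give necessary and sufficient conditions for discrete-time linear parameter-varying plants whose parameter is measured causally and ranges over an arbitrary set of sequences. Some output-feedback controller, possibly nonlinear and of infinite order, achieves a finite gain from summable disturbances to the peak of the state and input if and only if the plant is marginally stabilizable and marginally detectable. In that case, a linear observer-based controller of the plant order $n$, with gains that depend on the whole parameter history, does so too. It loses at most a factor $81^n/3$ against any other controller, and we prove that a loss exponential in $n$ is unavoidable for linear controllers of order $O(n)$. We give applications to polyhedral weak Lyapunov functions, prescribed decay rates and linear filtering.
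\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{T}{wo} facts underlie much of linear control design. A plant can be stabilized by output feedback exactly when it is stabilizable and detectable, and a linear controller of the plant order then suffices. For exponential stability, this theory has been carried over to time-varying~\cite{Anderson1981}, switched~\cite{Lee2006,Lee2009,Blanchini2009} and linear parameter-varying (LPV) plants~\cite{Blanchini2003}. The exact conditions for switched plants rely either on quadratic Lyapunov functions that depend on a finite window of modes~\cite{Lee2006,Lee2009}, or on polyhedral Lyapunov functions, which lead to controllers whose order is not bounded in advance~\cite{Blanchini2009}. In both cases, part of the decay rate is spent to make the window or the number of vertices finite. Neither approach therefore settles \emph{marginal} stabilization, where there is no decay to spend. The same difficulty arises whenever a given decay rate has to be attained exactly.

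Meijer \emph{et al.}~\cite{Meijer2024} proved a non-strict projection lemma and derived from it linear matrix inequalities (LMIs) that characterize marginal stability of time-invariant systems. They proposed to use these LMIs to design marginally stabilizing controllers and observers for switched and polytopic plants. This raises the question of which plants can be marginally stabilized at all, and by what kind of controller.

We study this question for the LPV plant
\begin{equation}\label{eq:plant}
\begin{aligned}
x_{k+1}&=A_kx_k+B_ku_k+w_{k+1},\qquad x_0=w_0,\\
y_k&=C_kx_k+v_k,
\end{aligned}
\end{equation}
with state $x_k\in\R^n$, input $u_k$, measurement $y_k$, and disturbances $w_k$ and $v_k$. Here, $(A_k,B_k,C_k)=(A(\delta_k),B(\delta_k),C(\delta_k))$, and $\delta=(\delta_0,\delta_1,\ldots)$ belongs to a known non-empty set $\mathcal D$. We assume nothing else about $\mathcal D$ or the maps $A$, $B$ and $C$. Thus, polytopic plants, constrained switching and single time-varying plants are all covered. A sequence of objects $f_k$ that depend on $\delta\in\mathcal D$ is \emph{causal} if $f_k$ depends only on $\delta_0,\ldots,\delta_k$, and \emph{strictly causal} if $f_k$ depends only on $\delta_0,\ldots,\delta_{k-1}$.

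A \emph{controller} is any sequence of maps
\begin{equation}\label{eq:general}
u_k=\mathcal K_k(\delta_0,\ldots,\delta_k,y_0,\ldots,y_k).
\end{equation}
It \emph{achieves the gain} $\gamma$ if, for all $\delta\in\mathcal D$, $w$, $v$ and $k$,
\begin{equation}\label{eq:gain}
\max\{|x_k|,|u_k|\}\leqslant\gamma\sum_{j=0}^k\big(|w_j|+|v_j|\big).
\end{equation}
This is the input-output form of marginal stability. Indeed, the system $x_{k+1}=A_kx_k$ is called \emph{marginally stable} if its transition matrices are bounded uniformly in $\delta$ and in the initial and final times. The least such bound is precisely the least $\gamma$ in~\eqref{eq:gain} for $u=0$.

The simplest candidate for~\eqref{eq:general} is the observer-based controller
\begin{subequations}\label{eq:ctrl}
\begin{align}
d_k&=L_k(y_k-C_k\hat x_k),\label{eq:ctrl-a}\\
\hat x_{k+1}&=A_k(\hat x_k+d_k)+B_ku_k,\qquad\hat x_0=0,\label{eq:ctrl-b}\\
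u_k&=F_k(\hat x_k+d_k),\label{eq:ctrl-c}
\end{align}
\end{subequations}
with causal gains $F_k$ and $L_k$. Our main results, Theorems~\ref{thm:main} and~\ref{thm:lower} below, show that
\begin{enumerate}[label=(\alph*)]
\item a finite gain is achievable if and only if two separate conditions hold, one on $(A,B)$ and one on $(A,C)$,
\item if any controller~\eqref{eq:general} achieves the gain $\gamma$, then one of the form~\eqref{eq:ctrl} achieves the gain $81^n\gamma/3$, and
\item exponential growth of this factor cannot be avoided by linear controllers of order $O(n)$.
\end{enumerate}
We are not aware of an earlier result of this kind for marginal stabilization of switched or LPV plants. It matters that the parameter is measured, since otherwise nonlinear feedback is known to outperform linear feedback~\cite{Blanchini1999}.

There are two main obstacles. First, the loop formed with~\eqref{eq:ctrl} is a cascade, and a cascade of marginally stable systems can be unstable. We overcome this with an observer whose corrections $d_k$ are absolutely summable. Second, quadratic weak Lyapunov functions that depend causally on $\delta$ need not exist. We replace them by time-varying $1$-norms, whose unit balls have only $2n$ vertices.

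Section~\ref{sec:examples} illustrates both obstacles. The main results are stated in Section~\ref{sec:main} and applied in Section~\ref{sec:appl}, and Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

\subsection{Notation}
Time runs over $\mathbb N=\{0,1,\ldots\}$. We write $|x|$ for the Euclidean norm and $|x|_1$ for the $1$-norm of a vector, and $\|H\|_1$ for the induced $1$-norm of a matrix. For non-singular $T\in\R^{n\times n}$, we put $\|x\|_T=|T^{-1}x|_1$. The unit ball of this norm is the convex hull of the columns of $T$ and their negatives. For symmetric matrices, $P\succcurlyeq Q$ means that $P-Q$ is positive semi-definite. \emph{Uniformly bounded} means bounded independently of $k\in\mathbb N$ and $\delta\in\mathcal D$.

\section{Motivating examples}\label{sec:examples}
The first example shows that a state feedback and an observer, each certified by a non-strict Lyapunov inequality, cannot simply be combined.

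\begin{example}\label{ex:cascade}
Let $n=1$, $A_k=1+\delta_k$ and $B_k=C_k=\delta_k$, with arbitrary $\delta_k\in[0,1]$. Since $\delta=0$ is allowed, asymptotic stabilization is impossible. Take $F_k=-1$ and $L_k=1$, and let $w_0$ be the only disturbance. With $e_k=x_k-\hat x_k$, we get
\begin{equation*}
e_{k+1}=(1-\delta_k^2)e_k\quad\text{and}\quad\hat x_{k+1}=\hat x_k+\delta_ke_k.
\end{equation*}
Both subsystems are marginally stable, and the observer even satisfies $e_{k+1}^2\leqslant e_k^2-(C_ke_k)^2$. Nevertheless, $\delta_k=\varepsilon>0$ for all $k$ gives $x_k\to w_0/\varepsilon$, so no finite gain is achieved. For $L_k=2/(1+\delta_k)$, on the other hand, we have $e_{k+1}=(1-\delta_k)e_k$ and $\sum_k|d_k|\leqslant2|w_0|$.
\end{example}

The second example shows that LMIs cannot give an exact answer if the Lyapunov matrix has to be scheduled causally.

\begin{example}\label{ex:quadratic}
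Consider $x_{k+1}=A_kx_k$ with
\begin{equation*}
A_k=\begin{bmatrix}1&\delta_k\\0&1/2\end{bmatrix}
\end{equation*}
and arbitrary $\delta_k\in\{-1,1\}$. The norm $(x^1,x^2)\mapsto|x^1|+2|x^2|$ does not increase along solutions, so the system is marginally stable. However, for any $\tau\in\mathbb N$ and $c\geqslant1$, there are no symmetric matrices $P_k$ that depend only on $k$ and $\delta_0,\ldots,\delta_{k+\tau}$ and satisfy, for all $k$ and $\delta$,
\begin{equation}\label{eq:quad}
cI\succcurlyeq P_k\succcurlyeq I\quad\text{and}\quad P_k-A_k^\top P_{k+1}A_k\succcurlyeq0.
\end{equation}
This is verified in the Appendix.
\end{example}

Thus, the switched weak Lyapunov functions suggested in~\cite{Meijer2024} and the non-strict versions of the LMIs in~\cite{Lee2006} yield conditions that are sufficient but not necessary. Unlimited memory and a finite preview do not change this. For related phenomena, see~\cite{Protasov2015} on triangular switched systems and~\cite{Bochi2019} on linear cocycles without Riemannian extremal norms.

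\section{Main result}\label{sec:main}
We first define marginal stabilizability and detectability without reference to linear feedback. Fix $k$ and $\delta\in\mathcal D$. A \emph{plan} assigns inputs $u_k,u_{k+1},\ldots$ causally to all sequences in $\mathcal D$ that begin with $\delta_0,\ldots,\delta_{k-1}$. Let
\begin{equation}\label{eq:nu}
\nu_k(x)=\inf_{\text{plans}}\ \sup\ \max\{|x_l|,|u_l|\},
\end{equation}
where $x_k=x$, $x_{l+1}=A_lx_l+B_lu_l$, and the supremum is over these sequences and all $l\geqslant k$. Next, let
\begin{equation}\label{eq:omega}
\omega_k(x)=\inf\Big\{|x_0|+\sum_{j<k}\big(|x_{j+1}-A_jx_j|+|C_jx_j|\big)\Big\},
\end{equation}
where the infimum is over all $x_0,\ldots,x_k\in\R^n$ with $x_k=x$. In words, $\nu_k(x)$ is the least peak that can be guaranteed from a known state $x$, and $\omega_k(x)$ is the least total disturbance that steers the plant to $x$ while the measurements remain zero. Both are strictly causal, and
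\begin{equation}\label{eq:trivial}
\omega_k(x)\leqslant|x|\leqslant\nu_k(x).
\end{equation}
The plant is \emph{marginally stabilizable} with constant $\gamma_s<\infty$ if $\nu_k(x)\leqslant\gamma_s|x|$ for all $x$, $k$ and $\delta$. It is \emph{marginally detectable} with constant $\gamma_d<\infty$ if $|x|\leqslant\gamma_d\,\omega_k(x)$ for all $x$, $k$ and $\delta$.

\begin{theorem}\label{thm:main}
For the plant~\eqref{eq:plant}, each of the following statements implies the other two:
\begin{enumerate}[label=(T\ref{thm:main}.\arabic*),leftmargin=*]
\item\label{t1} Some controller~\eqref{eq:general} achieves a finite gain.
\item\label{t2} The plant is marginally stabilizable and marginally detectable.
\item\label{t3} There are causal, uniformly bounded $F_k$ and $L_k$ such that~\eqref{eq:ctrl} achieves a finite gain and the undisturbed closed loop, with state $(x_k,\hat x_k)$, is marginally stable.
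\end{enumerate}
If they hold, then there is a least constant $\mu<\infty$ such that
\begin{equation}\label{eq:coupling}
\nu_k(x)\leqslant\mu\,\omega_k(x)\quad\text{for all $x$, $k$ and $\delta$}.
\end{equation}
No controller~\eqref{eq:general} achieves a gain below $\mu$, and the controller in~\ref{t3} can be chosen to achieve the gain $81^n\mu/3$.
\end{theorem}

The factor $81^n/3$ does not depend on the system matrices, on $\mathcal D$, or on the numbers of inputs and outputs. Moreover, $F_k$ is constructed from $(A,B)$ alone and $L_k$ from $(A,C)$ alone. The two designs interact only through~\eqref{eq:coupling}, which plays the role of the coupling condition in $H_\infty$ synthesis~\cite{Gahinet1994}.

The exponential dependence on $n$ is a property of the problem and not of our proof. To state this, we call
\begin{equation}\label{eq:linear}
\eta_{k+1}=A^c_k\eta_k+B^c_ky_k,\quad u_k=C^c_k\eta_k+D^c_ky_k,\quad\eta_0=0,
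\end{equation}
a \emph{linear controller} of order $\dim\eta_k$ if its matrices are causal.

\begin{theorem}\label{thm:lower}
For every $K\in\mathbb N$, there is a $\lambda>1$ with the following property. For all sufficiently large even $n$, there is a plant~\eqref{eq:plant} of order $n$, with $C_k=I$ and arbitrary switching between finitely many modes, such that
\begin{enumerate}[label=(T\ref{thm:lower}.\arabic*),leftmargin=*]
\item\label{l1} a static nonlinear controller $u_k=\mathcal K(\delta_k,y_k)$ achieves the gain $3\sqrt n$, and
\item\label{l2} no linear controller of order at most $Kn$ achieves a gain below $\lambda^n$.
\end{enumerate}
\end{theorem}

Together, the two theorems show that the worst-case loss of linear controllers of the plant order, relative to arbitrary controllers, is $2^{\Theta(n)}$.

\begin{remark}
Given the norms $\nu_k$ and $\omega_k$, the proof of Theorem~\ref{thm:main} produces $F_k$ and $L_k$ from two forward recursions on $n\times n$ matrices. We make no claim that these norms can be computed efficiently, and we do not determine the optimal base of the exponential.
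\end{remark}

\section{Applications}\label{sec:appl}
We now give three consequences of Theorem~\ref{thm:main} and of the two constructions behind it.

\subsection{Weak Lyapunov functions and state feedback revisited}
The next result is an exact replacement for the inequalities~\eqref{eq:quad}, which failed in Example~\ref{ex:quadratic}.

\begin{proposition}\label{prop:sf}
The plant~\eqref{eq:plant} is marginally stabilizable if and only if there are strictly causal non-singular $T_k\in\R^{n\times n}$ and causal $U_k$ and $H_k$, with $T_k$, $T_k^{-1}$ and $U_k$ uniformly bounded, such that
\begin{equation}\label{eq:poly}
A_kT_k+B_kU_k=T_{k+1}H_k\quad\text{and}\quad\|H_k\|_1\leqslant1.
\end{equation}
If the plant is marginally stabilizable with constant $\gamma_s$, they can be chosen such that all undisturbed solutions with $u_k=U_kT_k^{-1}x_k$ satisfy
\begin{equation}\label{eq:sfbound}
\max\{|x_l|,|u_l|\}\leqslant\tfrac13\,9^n\gamma_s|x_k|\quad\text{for all }l\geqslant k.
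\end{equation}
\end{proposition}

For $B=0$, this is a converse Lyapunov theorem: every marginally stable LPV system has a strictly causal weak Lyapunov function of the form $\|x\|_{T_k}$. Relations of the type~\eqref{eq:poly} with a constant wide matrix $T$ are classical, as is the idea of assigning inputs to vertices~\cite{Gutman1986,Blanchini2003,Blanchini2009}. There, the number of columns of $T$ cannot be bounded in terms of $n$~\cite{Ahmadi2016}. In~\eqref{eq:poly}, $T_k$ is square, which makes the feedback linear and static. The price is that the gain depends on the whole history, and a finite window does not suffice.

\begin{proposition}\label{prop:window}
There is a marginally stabilizable plant of order six, with arbitrary switching between finitely many modes, that is not rendered marginally stable by any feedback of the form $u_k=F(\delta_{k-\tau},\ldots,\delta_k)x_k$, $k\geqslant\tau$, for any $\tau\in\mathbb N$.
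\end{proposition}

\subsection{Prescribed decay rates}
By rescaling the signals, Theorem~\ref{thm:main} applies to any prescribed rate of decay or growth.

\begin{corollary}\label{cor:rate}
Let $\theta_0,\theta_1,\ldots$ be positive numbers. Suppose that some controller~\eqref{eq:general} guarantees, for all $\delta\in\mathcal D$, $w$, $v$ and $k$,
\begin{equation}\label{eq:rate}
\max\{|x_k|,|u_k|\}\leqslant\gamma\sum_{j=0}^k\frac{\theta_k}{\theta_j}\big(|w_j|+|v_j|\big).
\end{equation}
Then a controller~\eqref{eq:ctrl} with causal gains guarantees~\eqref{eq:rate} with $81^n\gamma/3$ in place of $\gamma$.
\end{corollary}

For $\theta_k=\rho^k$, every decay rate $\rho$ that is attained by some controller in the sense of~\eqref{eq:rate} is therefore attained exactly by a linear controller of order $n$. The overshoot increases by at most a factor that depends only on $n$.

\subsection{Linear filtering with summable corrections}
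The observer in Theorem~\ref{thm:main} can also be used on its own.

\begin{proposition}\label{prop:filter}
Let the plant~\eqref{eq:plant} be marginally detectable with constant $\gamma_d$. Then there are causal gains $L_k$ such that the filter~\eqref{eq:ctrl-a}--\eqref{eq:ctrl-b} satisfies, for all $\delta\in\mathcal D$, $u$, $w$, $v$ and $k$,
\begin{gather*}
|x_k-\hat x_k|\leqslant\tfrac13\,9^n\gamma_dJ_k,\\
\sum_{j=0}^k\big(\gamma_d^{-1}|d_j|+|y_j-C_j(\hat x_j+d_j)|\big)\leqslant9^nJ_k,
\end{gather*}
where $J_k=\sum_{j=0}^k(|w_j|+|v_j|)$.
\end{proposition}

For $A_k=I$ and $B_k=0$, we can take $\gamma_d=1$ for any matrices $C_k$. Any data $y$ and any sequence $x$ satisfy~\eqref{eq:plant} for suitable $w$ and $v$. Hence, the online estimates $z_j=\hat x_j+d_j$ minimize
\begin{equation*}
\sum_{j=0}^k\big(|z_j-z_{j-1}|+|y_j-C_jz_j|\big),\qquad z_{-1}=0,
\end{equation*}
to within a factor $9^n$ of the offline optimum. This is an instance of chasing convex functions~\cite{Friedman1993}, for which nonlinear algorithms achieve a factor $O(n)$~\cite{Argue2020,Sellke2020}. Proposition~\ref{prop:filter} shows that a finite factor is achieved by an algorithm that is linear in $y$.

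\section{Conclusions}\label{sec:concl}
For discrete-time LPV plants with a causally measured parameter, marginal stabilization by output feedback separates into a state-feedback problem and an estimation problem. Whenever it is possible, it is achieved by a linear observer-based controller with history-dependent gains. The worst-case loss against arbitrary controllers depends only on the plant order, and it is exponential in that order. Causally scheduled quadratic Lyapunov functions cannot certify all such closed loops, whereas time-varying $1$-norms can.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Preliminaries}
Put $M_j=3\cdot9^{n-j}$, so that $M_1=9^n/3$ and $M_n=3$. Given a norm $\nu$ on $\R^n$, we call $T\in\R^{n\times n}$ \emph{$\nu$-graded} if its columns satisfy $\nu(t_j)\leqslant M_j$ for $j=1,\ldots,n$. If $T$ is also non-singular, the triangle inequality gives
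\begin{equation}\label{eq:graded}
\nu(x)\leqslant M_1\|x\|_T.
\end{equation}

The first lemma enlarges a graded polytope, while keeping it graded, until it contains the unit ball. It can therefore be applied at every time step without any accumulating loss. The procedure resembles lattice basis reduction~\cite{LLL1982}. For online approximation by nested ellipsoids, the bounds in~\cite{Makarychev2022} grow with the aspect ratio.

\begin{lemma}\label{lem:reduce}
Let $\nu$ be a norm on $\R^n$ and let $Z$ be $\nu$-graded, possibly singular. Then there is a non-singular $\nu$-graded $T$ with $\|T^{-1}Z\|_1\leqslant1$ and $\|x\|_T\leqslant\nu(x)$ for all $x$.
\end{lemma}
\begin{proof}
We choose linearly independent columns $t_1,\ldots,t_n$ in this order. Let $E_j$ be the span of $t_1,\ldots,t_j$. For $x\in E_j$, let $\|x\|$ be the $1$-norm of its coordinates in this basis. We maintain that $\nu(t_j)\leqslant M_j$, that the $j$-th column $z_j$ of $Z$ lies in $E_j$ with $\|z_j\|\leqslant1$, and that
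\begin{equation}\label{eq:inradius}
\|x\|\leqslant3\nu(x)/M_j\quad\text{for all }x\in E_j.
\end{equation}
For $E_0=\{0\}$,~\eqref{eq:inradius} is trivial. At step $j$, we thus know that $\|a\|\leqslant\nu(a)/(3M_j)$ for $a\in E_{j-1}$.

Let $\alpha$ be the $\nu$-distance from $z_j$ to $E_{j-1}$. If $\alpha\geqslant M_j/2$, take $t_j=z_j$. Otherwise, write $z_j=a+\alpha b$, where $a\in E_{j-1}$ is a nearest point and $b$ has $\nu$-norm one and $\nu$-distance one from $E_{j-1}$. For $\alpha=0$, any such $b$ will do, and one exists because $E_{j-1}\neq\R^n$. Take $t_j=M_jb$. Since $\nu(a)\leqslant3M_j/2$, we get $\|z_j\|\leqslant1/2+\alpha/M_j\leqslant1$.

In both cases, $\nu(t_j)\leqslant M_j$, and $t_j$ has distance at least $M_j/2$ from $E_{j-1}$. For $x=a'+st_j$ with $a'\in E_{j-1}$, it follows that $|s|\leqslant2\nu(x)/M_j$ and $\nu(a')\leqslant3\nu(x)$. Hence, $\|x\|=\|a'\|+|s|\leqslant3\nu(x)/M_j$, which is~\eqref{eq:inradius}. For $j=n$, this reads $\|x\|_T\leqslant\nu(x)$.
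\end{proof}

The second lemma is the measurement update of the observer. The decrease of the error norm pays for the correction itself, and not only for its square. The same aim appears in convex body chasing~\cite{Friedman1993}.

\begin{lemma}\label{lem:update}
Let $\omega$ be a norm on $\R^n$, let $C\in\R^{p\times n}$, and put $\bar\omega(x)=\omega(x)+|Cx|$. For every non-singular $\omega$-graded $S$, there are a non-singular $\bar\omega$-graded $\bar S$ and an $L\in\R^{n\times p}$ such that, for all $e\in\R^n$ and $v\in\R^p$,
\begin{equation}\label{eq:update}
\|e-d\|_{\bar S}+9^{-n}\big(\omega(d)+|r-Cd|\big)\leqslant\|e\|_S+|v|,
\end{equation}
where $r=Ce+v$ and $d=Lr$.
\end{lemma}
\begin{proof}
{\bf Small $C$:} Assume first that $|Cx|\leqslant3^{-n}\omega(x)$ for all $x$. We construct a non-singular $\bar\omega$-graded $\bar S$ and an $L$ with
\begin{gather}
\|e-Lr\|_{\bar S}+3^{-n}|r|\leqslant\|e\|_S+|v|,\label{eq:small-a}\\
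\bar\omega(Lr)\leqslant(3^n-1)|r|.\label{eq:small-b}
\end{gather}
Put $\kappa_j=2\cdot3^{j-1-n}$, so that $\kappa_jM_j=2\cdot3^{n-j}$. Summing geometric series, with indices in $\{1,\ldots,n\}$, gives
\begin{align}
\sum_{i<j}\kappa_i&=\frac{\kappa_j}2-3^{-n},&\sum_i\kappa_i&=1-3^{-n},\label{eq:sum-a}\\
\sum_{i>j}\kappa_iM_i&=\frac{\kappa_jM_j}2-1,&\sum_i\kappa_iM_i&=3^n-1.\label{eq:sum-b}
\end{align}
Let $s_j$ be the columns of $S$ and put $c_j=|Cs_j|$. Put $f_j=Cs_j/c_j$, or $f_j=0$ if $c_j=0$. Then $g_{ij}=f_i^\top Cs_j$ satisfies $|g_{ij}|\leqslant c_j$ and $g_{jj}=c_j$. For $j=n,\ldots,1$, define
\begin{equation*}
\bar s_j=\frac{s_j-\sum_{i>j}\kappa_ig_{ij}\bar s_i}{1+\kappa_jc_j/2},\qquad\text{and let}\quad L=\sum_i\kappa_i\bar s_if_i^\top.
\end{equation*}
Each $s_j$ is a combination of the $\bar s_i$, so the matrix $\bar S$ with these columns is non-singular. By $\bar\omega(s_j)\leqslant M_j+c_j$, backward induction and~\eqref{eq:sum-b},
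\begin{equation*}
\bar\omega(\bar s_j)\leqslant\frac{M_j+c_j+c_j(\kappa_jM_j/2-1)}{1+\kappa_jc_j/2}=M_j.
\end{equation*}
Thus, $\bar S$ is $\bar\omega$-graded, and~\eqref{eq:small-b} follows from~\eqref{eq:sum-b}. Next,
\begin{equation*}
(I-LC)s_j=\Big(1-\frac{\kappa_jc_j}2\Big)\bar s_j-\sum_{i<j}\kappa_ig_{ij}\bar s_i.
\end{equation*}
Since $\kappa_jc_j\leqslant3^{-n}\kappa_jM_j\leqslant2$, we get $\|(I-LC)s_j\|_{\bar S}\leqslant1-3^{-n}c_j$ from~\eqref{eq:sum-a}. Expanding $e$ in the basis $s_1,\ldots,s_n$ then yields
\begin{equation*}
\|(I-LC)e\|_{\bar S}+3^{-n}|Ce|\leqslant\|e\|_S.
\end{equation*}
Also, $\|Lv\|_{\bar S}+3^{-n}|v|\leqslant|v|$ by~\eqref{eq:sum-a}. Adding the last two inequalities proves~\eqref{eq:small-a}.

{\bf General $C$:} Choose an integer $q\geqslant1$ with $|Cx|\leqslant q\,3^{-n}\omega(x)$ for all $x$. Put $\omega^{(i)}(x)=\omega(x)+\frac iq|Cx|$ and $S^{(0)}=S$. For $i=1,\ldots,q$, apply the first part to $\omega^{(i-1)}$, $C/q$ and $S^{(i-1)}$. This gives a gain $L^{(i)}$ and a non-singular $\omega^{(i)}$-graded $S^{(i)}$. Let $\bar S=S^{(q)}$. Starting from $r_0=r$ and $e_0=e$, define
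\begin{equation*}
d_i=\tfrac1qL^{(i)}r_{i-1},\quad r_i=r_{i-1}-Cd_i,\quad e_i=e_{i-1}-d_i.
\end{equation*}
The sum $d=\sum_id_i$ is a linear function of $r$, which defines $L$. We have $r_i=Ce_i+v$, $e_q=e-d$ and $r_q=r-Cd$. Put $\bar r=\frac1q\sum_{i=1}^q|r_{i-1}|$. Summing~\eqref{eq:small-a} over the $q$ steps, each with the noise $v/q$, gives
\begin{equation}\label{eq:telescope}
\|e-d\|_{\bar S}+3^{-n}\bar r\leqslant\|e\|_S+|v|.
\end{equation}
Averaging the identities $r_q=r_{i-1}-\sum_{l\geqslant i}Cd_l$ over $i$ gives $|r_q|\leqslant\bar r+\sum_l\frac lq|Cd_l|$. Hence, by~\eqref{eq:small-b},
\begin{equation*}
\omega(d)+|r_q|\leqslant\bar r+\sum_{l=1}^q\omega^{(l)}(d_l)\leqslant3^n\bar r.
\end{equation*}
Together with~\eqref{eq:telescope}, this proves~\eqref{eq:update}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Clearly,~\ref{t3} implies~\ref{t1}. By~\eqref{eq:trivial},~\ref{t2} is equivalent to~\eqref{eq:coupling} for some finite $\mu$. Indeed, we can take $\mu=\gamma_s\gamma_d$ in one direction and $\gamma_s=\gamma_d=\mu$ in the other.

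{\bf Necessity:} Let a controller achieve the gain $\gamma$. We show that~\eqref{eq:coupling} holds with $\gamma$ in place of $\mu$. By~\eqref{eq:gain} with zero disturbances, the controller applies $u=0$ as long as all measurements are zero. Fix $\delta$, $k$ and $x_0,\ldots,x_k$. Let $w_0=x_0$ and, for $j<k$,
\begin{equation*}
w_{j+1}=x_{j+1}-A_jx_j\quad\text{and}\quad v_j=-C_jx_j.
\end{equation*}
Set all other disturbances to zero. For every sequence in $\mathcal D$ that begins with $\delta_0,\ldots,\delta_{k-1}$, induction shows that $y_j=0$ and $u_j=0$ for $j<k$, and that the closed loop reaches $x_k$ at time $k$. The inputs from time $k$ onward depend causally on the parameter, so they form a plan. By~\eqref{eq:gain}, $\nu_k(x_k)$ is at most $\gamma$ times the expression in braces in~\eqref{eq:omega}. Taking the infimum gives $\nu_k\leqslant\gamma\omega_k$. This proves~\ref{t2} and $\gamma\geqslant\mu$.

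{\bf Sufficiency:} Assume~\ref{t2}. We construct the feedback and the observer separately and then combine them. Each choice below is made once for each finite parameter history, which ensures causality.

\emph{Feedback.} This part uses only marginal stabilizability. Plans can be added and scaled, so $\nu_k$ is a norm. For every $x$, $k$ and $\delta$, there is a $u$ with
\begin{equation}\label{eq:bellman}
\max\{|u|,\nu_{k+1}(A_kx+B_ku)\}\leqslant\nu_k(x).
\end{equation}
Indeed, the first input of an $\varepsilon$-optimal plan satisfies~\eqref{eq:bellman} up to $\varepsilon$. These inputs are bounded as $\varepsilon\to0$, and any limit point satisfies~\eqref{eq:bellman}.

Obtain $T_0$ from Lemma~\ref{lem:reduce} with $\nu_0$ and $Z=0$. Given a non-singular $\nu_k$-graded $T_k$, apply~\eqref{eq:bellman} to each of its columns and collect the inputs as the columns of $U_k$. Then $Z=A_kT_k+B_kU_k$ is $\nu_{k+1}$-graded. Obtain $T_{k+1}$ from Lemma~\ref{lem:reduce} with $\nu_{k+1}$ and this $Z$, and put $F_k=U_kT_k^{-1}$. Both depend only on $\delta_0,\ldots,\delta_k$. For all $x$, we have
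\begin{gather}
\|x\|_{T_k}\leqslant\nu_k(x)\leqslant M_1\|x\|_{T_k},\quad|F_kx|\leqslant M_1\|x\|_{T_k},\label{eq:T-a}\\
\|(A_k+B_kF_k)x\|_{T_{k+1}}\leqslant\|x\|_{T_k}.\label{eq:T-b}
\end{gather}

\emph{Observer.} This part uses only marginal detectability, which makes $\omega_k$ a norm. Appending $x_{k+1}=A_kx$ to the sequences in~\eqref{eq:omega} shows that
\begin{equation}\label{eq:omega-step}
\omega_{k+1}(A_kx)\leqslant\omega_k(x)+|C_kx|.
\end{equation}
Obtain $S_0$ from Lemma~\ref{lem:reduce} with $\omega_0$ and $Z=0$. Given a non-singular $\omega_k$-graded $S_k$, obtain $\bar S_k$ and $L_k$ from Lemma~\ref{lem:update} with $\omega_k$ and $C_k$. By~\eqref{eq:omega-step}, $Z=A_k\bar S_k$ is $\omega_{k+1}$-graded. Obtain $S_{k+1}$ from Lemma~\ref{lem:reduce} with $\omega_{k+1}$ and this $Z$. Then $L_k$ is causal, $\|A_kx\|_{S_{k+1}}\leqslant\|x\|_{\bar S_k}$, and
\begin{equation}\label{eq:S-a}
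\|x\|_{S_k}\leqslant\omega_k(x)\leqslant M_1\|x\|_{S_k}.
\end{equation}
For any input, the error $e_k=x_k-\hat x_k$ satisfies $d_k=L_k(C_ke_k+v_k)$ and $e_{k+1}=A_k(e_k-d_k)+w_{k+1}$. With
\begin{equation*}
\phi_k=\omega_k(d_k)+|y_k-C_k(\hat x_k+d_k)|,
\end{equation*}
we obtain from~\eqref{eq:update},~\eqref{eq:S-a} and~\eqref{eq:trivial} that
\begin{align}
\|e_k-d_k\|_{\bar S_k}+9^{-n}\phi_k&\leqslant\|e_k\|_{S_k}+|v_k|,\label{eq:S-b}\\
\|e_{k+1}\|_{S_{k+1}}&\leqslant\|e_k-d_k\|_{\bar S_k}+|w_{k+1}|.\label{eq:S-c}
\end{align}

\emph{Closed loop.} Consider the function
\begin{equation*}
W_k=\|\hat x_k\|_{T_k}+9^n\mu\|e_k\|_{S_k}.
\end{equation*}
By~\eqref{eq:T-a} and~\eqref{eq:coupling}, $\|d_k\|_{T_k}\leqslant\mu\,\omega_k(d_k)\leqslant\mu\phi_k$. Hence,~\eqref{eq:S-b} gives
\begin{equation}\label{eq:half}
\|\hat x_k+d_k\|_{T_k}+9^n\mu\|e_k-d_k\|_{\bar S_k}\leqslant W_k+9^n\mu|v_k|.
\end{equation}
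Since $\hat x_{k+1}=(A_k+B_kF_k)(\hat x_k+d_k)$, it follows from~\eqref{eq:T-b} and~\eqref{eq:S-c} that
\begin{equation}\label{eq:W}
W_{k+1}\leqslant W_k+9^n\mu\big(|v_k|+|w_{k+1}|\big).
\end{equation}
Moreover, $W_0\leqslant9^n\mu|w_0|$. Using~\eqref{eq:T-a},~\eqref{eq:S-a} and~\eqref{eq:half}, we find
\begin{align*}
|x_k|&\leqslant\nu_k(\hat x_k)+\mu\,\omega_k(e_k)\leqslant M_1W_k,\\
|u_k|&\leqslant M_1\|\hat x_k+d_k\|_{T_k}\leqslant M_1\big(W_k+9^n\mu|v_k|\big).
\end{align*}
Thus,~\eqref{eq:gain} holds with $\gamma=M_19^n\mu=81^n\mu/3$.

By~\eqref{eq:trivial},~\eqref{eq:coupling},~\eqref{eq:T-a} and~\eqref{eq:S-a}, $W_k$ is a norm in $(x_k,\hat x_k)$ that is equivalent to the Euclidean norm, uniformly in $k$ and $\delta$. Inequality~\eqref{eq:W} holds for every value of $(x_k,\hat x_k)$, so the undisturbed closed loop is marginally stable. Finally,~\eqref{eq:T-a} gives $|F_kx|\leqslant M_1\mu|x|$, and~\eqref{eq:update} with $e=0$ gives $|L_kv|\leqslant\mu\,\omega_k(L_kv)\leqslant9^n\mu|v|$. This proves~\ref{t3}.

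\subsection{Proof of Theorem~\ref{thm:lower}}
{\bf The plant:} Let $N=4(K+1)$, and let $Q\in\R^{2\times N}$ have the columns $p_i=(\cos(i\pi/N),\sin(i\pi/N))^\top$, $i=1,\ldots,N$. Its pseudoinverse is $Q^+=\frac2NQ^\top$. For $m\in\mathbb N$, \emph{plant $m$} has the state $x=(r,\xi_1,\ldots,\xi_m)$, with $r\in\R^N$ and $\xi_j\in\R^2$, and the input $u\in\R^N$. Its mode set $\Delta_m$ consists of
\begin{align*}
\lift_j:&\quad r\leftarrow Q^+\xi_j+(I-Q^+Q)u,\quad\xi_j\leftarrow0,\\
\push_{j,i,\sigma}:&\quad\xi_j\leftarrow\xi_j+p_i\sigma^\top r,\quad r\leftarrow0,
\end{align*}
for $1\leqslant j\leqslant m$, $1\leqslant i\leqslant N$ and $\sigma\in\{-1,1\}^N$. All other components are unchanged. In the mode $\lift_j$, the controller thus selects a solution $r$ of $Qr=\xi_j$. The plant in the theorem is plant $m=(n-N)/2$.

Put $\beta=2/(1+\cos(\pi/N))>1$. If $r^1,\ldots,r^N\in\R^N$ are linearly dependent, then
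\begin{equation}\label{eq:gadget}
|r^l|_1\geqslant\beta\,p_l^\top Qr^l\quad\text{for some }l.
\end{equation}
Indeed, a singular matrix is not strictly diagonally dominant by columns, so $|r^l_l|\leqslant|r^l|_1/2$ for some $l$. Since $|p_l^\top p_i|\leqslant\cos(\pi/N)$ for $i\neq l$, this gives~\eqref{eq:gadget}. We will show that, for each block $\xi_j$, a linear controller must either lose the factor $\beta$ or reserve $N$ dimensions of the closed-loop state.

{\bf\ref{l1}:} Let $\psi(\xi)=\min\{|r|_1\mid Qr=\xi\}$ and $\nu(x)=|r|_1+\sum_j\psi(\xi_j)$. The $p_i$ are unit vectors and include both coordinate vectors up to sign. Hence, $|x|\leqslant\nu(x)\leqslant|x|_1\leqslant\sqrt n|x|$. Since $|Q^+\xi|_1\leqslant2|\xi|$, we also have $\nu(A_kx)\leqslant2\nu(x)$.

In the mode $\lift_j$, let $u_k$ be a vector of least $1$-norm for which $Qu_k$ is the $\xi_j$-component of $y_k$. In all other modes, let $u_k=0$. Then both $|u_k|$ and $\nu(A_ky_k+B_ku_k)$ are at most $\nu(y_k)$. As $x_k=y_k-v_k$, it follows that
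\begin{equation*}
\nu(x_{k+1})\leqslant\nu(x_k)+3\nu(v_k)+\nu(w_{k+1}),
\end{equation*}
and this controller achieves the gain $3\sqrt n$.

{\bf\ref{l2}:} Let $\Delta_m^*$ be the set of finite words over $\Delta_m$, including the empty word $\varnothing$. A \emph{response} is a map $z\colon\Delta_m^*\to\R^{N+2m}$ with
\begin{equation*}
z(ha)-A(a)z(h)\in\im B(a)\quad\text{for all }h\in\Delta_m^*,\ a\in\Delta_m.
\end{equation*}
The responses form a vector space, which is closed under the shifts $z^h(g)=z(hg)$. A response is \emph{$\Gamma$-bounded} if its $r$-component satisfies $|r|_1\leqslant\Gamma$ at every word. Appending $\lift_j$ shows that $|\xi_j|\leqslant\Gamma$ then holds too. Hence, the $\Gamma$-bounded responses form a compact set under pointwise convergence.

A \emph{family} assigns to each word $h$ a response $z_h$ for which $z_h(\varnothing)$ is the first coordinate vector. It is $\Gamma$-bounded if each $z_h$ is. It has \emph{dimension at most $D$} if, for every word $h$, the set
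\begin{equation}\label{eq:tails}
\{z_{h'}^{h''}\mid h=h'h''\}
\end{equation}
spans a space of dimension at most $D$. We claim that, if plant $m$ has a $\Gamma$-bounded family of dimension at most $D$, then
\begin{equation}\label{eq:claim}
\Gamma\geqslant\beta^{m-D/N}.
\end{equation}

We first deduce~\ref{l2} from this claim. Let~\eqref{eq:linear} have order at most $Kn$ and achieve the gain $\gamma$. For a word $h$ of length $k$, let $w_k$ be the first coordinate vector, set all other disturbances to zero, and let $z_h(g)$ be the plant state after the modes $hg$. By causality, this defines a family, and it is $\sqrt N\gamma$-bounded. Each element of~\eqref{eq:tails} is the image of a closed-loop state at time $k$ under a linear map that depends only on $h$. The dimension is therefore at most $(K+1)n=Nn/4$. Now~\eqref{eq:claim} gives $\sqrt N\gamma\geqslant\beta^{n/4-N/2}$, so~\ref{l2} holds with $\lambda=\beta^{1/5}$ for large $n$.

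We prove~\eqref{eq:claim} by induction on $m$, for all $\Gamma$ and $D$. Every family has $\Gamma\geqslant1$ and $D\geqslant1$, which settles $m=0$. Let $m\geqslant1$ and suppose that some family violates~\eqref{eq:claim}. Then we can fix an $R$ with
\begin{equation}\label{eq:R}
\Gamma/\beta<R<\beta^{m-1-D/N}.
\end{equation}

\emph{Step 1: Configurations.} A \emph{configuration with $i$ marks} is a $\Gamma$-bounded family together with $\Gamma$-bounded responses $\zeta_1,\ldots,\zeta_i$ such that, for every $h$, the set~\eqref{eq:tails} and $\zeta_1^h,\ldots,\zeta_i^h$ together span a space of dimension at most $D$. This condition amounts to the vanishing of minors, so the configurations with $i$ marks form a compact set. \emph{Shifting} by a word $g$ replaces $z_h$ by $z_{gh}$ and $\zeta_l$ by $\zeta_l^g$. The result is a configuration. It remains one if we add the mark $z_{g'}^{g''}$ for any factorization $g=g'g''$.

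Let $\Pi$ restrict a response to $\Delta_{m-1}^*$ and delete its $\xi_m$-component. This linear map yields responses of plant $m-1$ and commutes with shifts by words in $\Delta_{m-1}^*$. Applied to the family in a configuration, it thus gives a $\Gamma$-bounded family of plant $m-1$ of dimension at most $D$, which we call the \emph{lower family}.

A word is \emph{quiet} if it does not contain $\lift_m$. A response $\zeta$ is \emph{frozen} if its $r$-component vanishes at all quiet words. Let $\tp\zeta$ be the $\xi_m$-component of $\zeta(\varnothing)$. If $\zeta$ is frozen and $h$ is quiet, then $\zeta^h$ is frozen and $\tp\zeta^h=\tp\zeta$. Appending $\lift_j$ shows that $\xi_j$ also vanishes at all quiet words for $j<m$. Hence, $\Pi\zeta=0$.

\emph{Step 2: Frozen marks.} We show that, for $i=0,\ldots,N$, there is a configuration with $i$ marks such that
\begin{equation}\label{eq:marks}
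\zeta_l\text{ is frozen and }p_l^\top\tp\zeta_l\geqslant R
\end{equation}
for all $l\leqslant i$. For $i=0$, take the given family. Now take such a configuration with $i-1$ marks. By~\eqref{eq:R} and the induction hypothesis on $m$, its lower family is not $R$-bounded. So there are $g',g''\in\Delta_{m-1}^*$ for which the $r$-component of $z_{g'}(g'')$ has $|r|_1>R$. Its $\xi_m$-component is zero. Let $a=\push_{m,i,\sigma}$ with $\sigma^\top r=|r|_1$. Shift by the quiet word $g'g''a$ and add the mark $\zeta_i=z_{g'}^{g''a}$. Then $\tp\zeta_i=|r|_1p_i$, and~\eqref{eq:marks} still holds for $l<i$.

Let $\mathcal C$ be the set of all configurations with $i$ marks that satisfy~\eqref{eq:marks} for $l<i$. It is compact and closed under shifts by quiet words. The set $\mathcal T\subset\R^2$ of values of $\tp\zeta_i$ on $\mathcal C$ is compact as well, and we have just found a $t\in\mathcal T$ with $p_i^\top t>R$. Let $t^*$ be an extreme point of the convex hull of $\mathcal T$ that maximizes $p_i^\top t$. Then $t^*\in\mathcal T$ and $p_i^\top t^*>R$.

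Take a configuration in $\mathcal C$ with $\tp\zeta_i=t^*$, and suppose that $\zeta_i$ is not frozen. Let $h$ be a shortest quiet word at which its $r$-component $r$ is non-zero. By minimality, $\tp\zeta_i^h=t^*$. Choose $\sigma$ with $\sigma^\top r=|r|_1$. Shifting by the two quiet words $h\,\push_{m,i,\pm\sigma}$ shows that $t^*\pm|r|_1p_i\in\mathcal T$, which contradicts the extremality of $t^*$. Thus,~\eqref{eq:marks} holds for $l=i$ too.

\emph{Step 3: Contradiction.} Take a configuration with $N$ marks that satisfy~\eqref{eq:marks}. Suppose that $\zeta_1^h,\ldots,\zeta_N^h$ are linearly independent for every $h\in\Delta_{m-1}^*$. They lie in $\ker\Pi$, so the lower family has dimension at most $D-N$. The induction hypothesis then gives
\begin{equation*}
\Gamma\geqslant\beta^{m-1-(D-N)/N}=\beta^{m-D/N},
\end{equation*}
contrary to~\eqref{eq:R}. Hence, they are dependent for some $h\in\Delta_{m-1}^*$. The $r$-components $r^l$ of $\zeta_l(h\,\lift_m)$ are then dependent too, and $Qr^l=\tp\zeta_l$. By~\eqref{eq:gadget} and~\eqref{eq:marks}, $\Gamma\geqslant\beta R$. This also contradicts~\eqref{eq:R}, and~\eqref{eq:claim} follows.

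\subsection{Proof of Proposition~\ref{prop:sf}}
{\bf Necessity:} Take $T_k$ and $U_k$ from the feedback part of the proof of Theorem~\ref{thm:main}, and put $H_k=T_{k+1}^{-1}(A_kT_k+B_kU_k)$. Then~\eqref{eq:poly} holds by Lemma~\ref{lem:reduce}. The columns of $T_k$ and $U_k$ have Euclidean norm at most $M_1$, and $|T_k^{-1}x|_1\leqslant\gamma_s|x|$. By~\eqref{eq:T-a} and~\eqref{eq:T-b},
\begin{equation*}
\max\{|x_l|,|u_l|\}\leqslant M_1\|x_l\|_{T_l}\leqslant M_1\|x_k\|_{T_k}\leqslant M_1\gamma_s|x_k|,
\end{equation*}
which is~\eqref{eq:sfbound}.

{\bf Sufficiency:} From any state and time, the feedback $u_l=U_lT_l^{-1}x_l$ generates a plan along which $\|x_l\|_{T_l}$ does not increase. The uniform bounds on $T_l$, $T_l^{-1}$ and $U_l$ then give marginal stabilizability.

\subsection{Proof of Proposition~\ref{prop:window}}
Take plant $m=1$ with $N=4$ from the proof of Theorem~\ref{thm:lower}. It is marginally stabilizable by the proof of~\ref{l1}. Fix a push mode $a$, which acts as the identity on states with $r=0$. Under the given feedback, $\tau$ copies of $a$ followed by $\lift_1$ map $(0,\xi)$ to $(G\xi,0)$. Here, $QG=I$, and $G$ does not depend on earlier modes. The vectors $Gp_1,\ldots,Gp_4$ are dependent, so $|Gp_l|_1\geqslant\beta$ for some $l$ by~\eqref{eq:gadget}. A suitable mode $\push_{1,l,\sigma}$ maps $(Gp_l,0)$ to $(0,|Gp_l|_1p_l)$. Repeating this word periodically from $(0,p_l)$ gives an unbounded solution.

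\subsection{Proof of Corollary~\ref{cor:rate}}
Divide all signals at time $k$ by $\theta_k$. This gives a plant~\eqref{eq:plant} with the parameter $(\delta_k,k)$, in which $A_k$ and $B_k$ are multiplied by $\theta_k/\theta_{k+1}$. The bound~\eqref{eq:rate} turns into~\eqref{eq:gain}. Apply Theorem~\ref{thm:main} to this plant. Undoing the scaling, also for $\hat x_k$ and $d_k$, turns the resulting controller into~\eqref{eq:ctrl} with the same $F_k$ and $L_k$.

\subsection{Proof of Proposition~\ref{prop:filter}}
Take $L_k$ and $S_k$ from the observer part of the proof of Theorem~\ref{thm:main}. Since $\|e_0\|_{S_0}\leqslant|w_0|$, summing~\eqref{eq:S-b} and~\eqref{eq:S-c} gives $\|e_k\|_{S_k}\leqslant J_k$ and $\sum_{j=0}^k\phi_j\leqslant9^nJ_k$. Both assertions now follow from~\eqref{eq:S-a} and $|x|\leqslant\gamma_d\,\omega_j(x)$.

\subsection{Proof of the claim in Example~\ref{ex:quadratic}}
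Suppose that such $P_k$ exist, and let $a_k$ and $b_k$ be their $(1,1)$ and $(1,2)$ entries. The matrix $D_l=P_l-A_l^\top P_{l+1}A_l\succcurlyeq0$ has
\begin{equation*}
(D_l)_{11}=a_l-a_{l+1},\qquad(D_l)_{12}=b_l-\delta_la_{l+1}-b_{l+1}/2
\end{equation*}
and $(D_l)_{22}\leqslant c$. In particular, $a_l$ is non-increasing in $l$. Let $a_*\geqslant1$ be the infimum of $a_k$ over all $k$ and $\delta$. Given $\varepsilon>0$, fix $k$ and $\delta_0,\ldots,\delta_{k+\tau}$ with $a_k\leqslant a_*+\varepsilon$. For every continuation and all $l\geqslant k$, we have $a_l\in[a_*,a_*+\varepsilon]$ and therefore $|(D_l)_{12}|\leqslant\sqrt{c\varepsilon}$. Hence, $|b_l-a_*\delta_l-b_{l+1}/2|\leqslant\varepsilon+\sqrt{c\varepsilon}$. Since $b_l$ is bounded, iteration gives
\begin{equation*}
\Big|b_k-a_*\sum_{j=0}^\infty2^{-j}\delta_{k+j}\Big|\leqslant2\big(\varepsilon+\sqrt{c\varepsilon}\big).
\end{equation*}
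Changing the sign of $\delta_{k+\tau+1}$ changes the series by $2^{-\tau}$ and leaves $b_k$ unchanged. Thus, $2^{-\tau}\leqslant4(\varepsilon+\sqrt{c\varepsilon})$, which is false for small $\varepsilon$.

\end{document}
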